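# Convergence of the Legendre Pseudospectral Method for Measurable Controls and Nonconvex Constraints, with a Sharp Tolerance Condition

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the Legendre pseudospectral (PS) discretization of feasible fixed-horizon Bolza problems with locally Lipschitz data and constraints that keep states and controls bounded. Controls may be merely measurable, and the mixed constraints may be nonconvex. The constraints are imposed at $N+1$ nodes with a tolerance $\delta_N$. The dynamics receive the same tolerance, or none if they are in feedback linearizable normal form. We prove that the method converges for every such problem if and only if $\delta_N\to0$ and $N\delta_N\to\infty$. Convergence means that the optimal costs tend to the minimum over generalized (Young measure) controls, and that the discrete minimizers cluster only at generalized optimal solutions. Under convexity in the control, the limits are ordinary optimal solutions. No hypothesis is placed on the discrete solutions.**

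## I. INTRODUCTION

The Legendre PS method [3] replaces an optimal control problem by a nonlinear program for the values of the state and control at the Legendre-Gauss-Lobatto (LGL) nodes. Constraints often make the optimal control discontinuous, so a convergence theory should not rely on smoothness.

The closest earlier result is Theorem 3 of Kang, Gong and Ross [8]. It concerns single-input systems in normal form, with a piecewise $C^1$ optimal control, a constraint set convex jointly in state and control, and the tolerance $(N-r)^{-1/4}$. It also assumes that the derivatives of the computed states are bounded and converge uniformly away from finitely many points.

Later work requires more smoothness. In [4], general dynamics are collocated with a tolerance, for states with at least two bounded derivatives, and the discrete solutions are assumed to have a suitable cluster point. Kang [7] dispenses with that assumption for normal forms with sufficiently regular solutions, by constraining spectral coefficients in the discrete problem. Ruths and Li [9] treat general dynamics with controls in $H^\alpha$, $\alpha>2$. For Gauss collocation, Hager et al. [5] obtain local rates under strong convexity, with states and costates in $H^2$. These later results do not cover a control with a jump.

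In this paper we remove the piecewise smoothness, the convexity and the assumed convergence from the theorem of [8], without changing its discrete problem. What remains is a boundedness condition, which can be checked on the data. With a tolerance in the dynamics, the normal form is not needed either. We use no constraint qualification, controllability or uniqueness, and we give two-sided bounds on the optimal cost. We also determine exactly which tolerances work for the whole class: $\delta_N\to0$ and $N\delta_N\to\infty$. Two examples show that generalized controls cannot be avoided in general, and that the discrete controls need not converge uniformly away from the jumps.

The main difficulty is feasibility, because LGL collocation prescribes $N+1$ values for a derivative of degree less than $N$. We assign one admissible control value to each *pair* of adjacent nodes. Paired data have a uniformly bounded interpolant, and a change of size $O(1/N)$ lowers its degree as required. Pairing goes back to Bernstein's process at Chebyshev nodes [2]; see [13] for certain Jacobi nodes. We select the values with a lemma of Bárány and Grinberg [1]. Related rounding arguments are used for Euler's method in [11] and for mixed-integer control in [10]. The passage to generalized controls is classical [15].

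## II. THE PROBLEM AND ITS DISCRETIZATION

Let $x=(x_1,\dots,x_r)$ with $x_i\in\mathbb R^d$, and let $u\in\mathbb R^m$. Vectors carry the maximum norm $|\cdot|$.

**Problem B:** Over $u\in L^\infty$, minimize
$$J=\int_{-1}^1F(t,x,u)\,dt+E(x(-1),x(1))\tag{1}$$
subject to
$$\dot x_i=x_{i+1}\quad(i<r),\qquad \dot x_r=f(t,x,u)\quad\text{a.e.},\tag{2}$$
$$h(t,x,u)\le0\quad\text{a.e.},\qquad e(x(-1),x(1))=0.\tag{3}$$

Throughout, $F,E,f,h,e$ are locally Lipschitz. We take $h$ scalar, since several constraints can be replaced by their maximum. We abbreviate (2) as $\dot x=\mathbf f(t,x,u)$. The case $r=1$ is an arbitrary nonlinear system. The system is in *normal form* if $m=d$ and $f=f_0(t,x)+g(t,x)u$ with $g$ everywhere invertible.

*Definition 1:* A *generalized pair* $(x,\mu)$ consists of a measurable family of probability measures $\mu_t$, carried by one compact subset of $\mathbb R^m$, and a Lipschitz solution of $\dot x=\int\mathbf f(t,x,u)\,d\mu_t(u)$. Its cost $J(x,\mu)$ is (1) with $F$ averaged against $\mu_t$.

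The pair is *$\sigma$-feasible* if $|e(x(-1),x(1))|\le\sigma$ and, for a.e. $t$, $h(t,x(t),u)\le\sigma$ for $\mu_t$-a.e. $u$. *Feasible* means $0$-feasible. Let $V(\sigma)$ be the infimum of $J$ over $\sigma$-feasible pairs, and let $V=V(0)$. Ordinary controls correspond to point masses.

*Assumption 1:* One of the following holds.

(a) The set $\{(t,x,u):h\le1\}$ is bounded.

(b) For some $R_0$, the inequality $h(t,x,u)\le1$ implies $|u|\le R_0$ and $|f(t,x,u)|\le R_0(1+|x|)$, and the inequality $|e(a,b)|\le1$ implies $|a|\le R_0$.

Let $\mathcal P_n$ be the space of polynomials of degree at most $n$, and let $L_N$ be the Legendre polynomial. Put
$$\lambda=N(N+1),\qquad \omega(t)=(t^2-1)L_N'(t)/\lambda .$$
Legendre's equation says that $\omega'=L_N$. The LGL nodes $-1=t_0<\dots<t_N=1$ are the zeros of $\omega$. With $a_k=1/L_N(t_k)$, the Lagrange basis and the quadrature weights are
$$\phi_k(t)=\frac{a_k\,\omega(t)}{t-t_k},\qquad w_k=\frac{2a_k^2}{\lambda}.$$
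The quadrature is exact on $\mathcal P_{2N-1}$. Comparing leading coefficients shows that, for $p\in\mathcal P_N$,
$$p\in\mathcal P_{N-1}\iff\sum_ka_kp(t_k)=0.\tag{4}$$

Given nodal values $\bar x_k$, let $x^N=\sum_k\bar x_k\phi_k$. The values $\dot x^N(t_k)$ are those produced by the usual differentiation matrix.

**Problem B$^N$:** Over $(\bar x_k,\bar u_k)$, $0\le k\le N$, minimize
$$\bar J^N=\sum_kw_kF(t_k,\bar x_k,\bar u_k)+E(\bar x_0,\bar x_N)$$
subject to, for every $k$,
$$\dot x_i^N(t_k)=x^N_{i+1}(t_k)\quad(i<r),\qquad|\dot x_r^N(t_k)-f(t_k,\bar x_k,\bar u_k)|\le\delta_N',\tag{5}$$
$$h(t_k,\bar x_k,\bar u_k)\le\delta_N,\qquad|e(\bar x_0,\bar x_N)|\le\delta_N''.\tag{6}$$

Any $\delta_N''\in[0,\delta_N]$ is allowed. In normal form, any $\delta_N'\in[0,\delta_N]$ is allowed; otherwise $\delta_N'=\delta_N$. The scheme of [8] has $\delta_N'=0$ and $\delta_N=\delta_N''=(N-r)^{-1/4}$. We write $V_N$ for the optimal cost of Problem B$^N$. The first equations in (5) are equivalent to the polynomial identities $\dot x_i^N=x_{i+1}^N$.

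Finally, divide $[-1,1]$ into consecutive intervals $I_0,\dots,I_N$ of lengths $w_0,\dots,w_N$. For a polynomial $p$, let $\hat p$ be the step function equal to $p(t_k)$ on $I_k$. Likewise, let $\hat u^N=\bar u_k$ on $I_k$. The letters $C,c$ denote positive constants independent of $N$, and $N$ is always taken sufficiently large.

## III. EXISTENCE RESULTS

We show that every feasible generalized pair has a discrete counterpart with errors $O(1/N)$. The first lemma collects the properties of the nodes that we need, most of them classical.

**Lemma 1:** Write $t_k=-\cos\theta_k$ with $\theta_k\in[0,\pi]$. Set $t_{-1}=-1$, $t_{N+1}=1$ and $\phi_{N+1}=0$.

(a) We have $|\theta_k-k\pi/N|\le\pi/N$ and $\theta_{k+1}-\theta_k\ge1/N$. Also $t_k\in\overline{I_k}\subset[t_{k-1},t_{k+1}]$, so $w_k\le C/N$.

(b) The $a_k$ alternate in sign, and $|a_k|$ is a nonincreasing function of $|t_k|$. There is $A=A_N\ge\sqrt N$ such that
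$$A\sqrt{1-|t_k|}\le|a_k|\le A.$$

(c) On $[-1,1]$,
$$\sum_k|\phi_k|\le C\log N,\qquad\sum_{0\le i\le N/2}|\phi_{2i}+\phi_{2i+1}|\le4.$$

*Proof:* Hermite interpolation of the constant $1$ gives
$$\sum_k\Big[1-\frac{\omega''(t_k)}{\omega'(t_k)}(t-t_k)\Big]\phi_k(t)^2=1 .$$
The bracket equals $1$ for interior nodes and $1+\lambda(1\mp t)/2$ for $t_k=\pm1$. This yields Fejér's bound $|\phi_k|\le1$ on $[-1,1]$.

(a) By Bruns' inequality [12, Theorem 6.21.2], the $k$-th zero of $L_N$ has its angle between $(k-\frac12)\pi/(N+\frac12)$ and $k\pi/(N+\frac12)$. These zeros interlace the nodes, which gives the first estimate. The second follows from Bernstein's inequality for $\phi_k(-\cos\theta)$, a trigonometric polynomial of degree $N$ bounded by $1$.

For the intervals we use the Chebyshev-Markov-Stieltjes argument. Fix $1\le k\le N-1$. Let $p\in\mathcal P_{2N-2}$ equal $1$ at $t_0,\dots,t_k$ and $0$ at the other nodes, with $p'=0$ at all interior nodes except $t_k$. Rolle's theorem gives $N-1$ further zeros of $p'$, one in each gap other than $(t_k,t_{k+1})$. This accounts for all $2N-3$ zeros, so they are simple.

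Following the signs of $p'$ outward from $(t_k,t_{k+1})$, we find $p\ge1$ on $[-1,t_k]$ and $p\ge0$ on $[t_k,1]$. Hence
$$\sum_{j\le k}w_j=\int_{-1}^1 p\ge1+t_k .$$
The inequality $\sum_{j\le k}w_j\ge 1+t_k$ is trivial for $k=0$. By symmetry, $\sum_{j\le k}w_j\le1+t_{k+1}$, and (a) follows.

(b) The signs alternate because $a_k=1/\omega'(t_k)$. Consider Sonin's function $S=L_N^2+(1-t^2)L_N'^2/\lambda$. It is even and positive, and $S(t_k)=a_k^{-2}$. Legendre's equation gives
$$S'=\frac{2tL_N'^2}{\lambda},\qquad\big((1+t)S\big)'=L_N^2+\frac{(1+t)^2L_N'^2}{\lambda}\ge0.\tag{7}$$
Thus $S$ increases with $|t|$, and $S(0)\le S(t)\le S(0)/(1-|t|)$. Take $A=S(0)^{-1/2}$. Some $w_k$ is at least $2/(N+1)$, so $A^2\ge N$.

(c) We may assume that $t=-\cos\theta$ is not a node. For $t_k>t$,
$$\phi_k(t)^2=\omega(t)^2\cdot\frac1{(1+t_k)S(t_k)}\cdot\frac{1+t_k}{(t_k-t)^2}.$$
The last two factors are nonincreasing in $k$. So the numbers $\phi_k(t)$ alternate in sign and decrease in modulus as $t_k$ moves to the right of $t$. By symmetry the same holds to the left.

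The pairs on either side of $t$, including a final unpaired index, therefore contribute at most $\max_k|\phi_k(t)|\le1$ per side. A pair separated by $t$ contributes at most $2$. This proves the second bound.

For the first, use $\omega^2\le(1-t^2)S/\lambda$ and (7). For $t_k>t$ they give
$$\phi_k(t)^2\le\frac{(1-t)(1+t_k)}{\lambda(t_k-t)^2}
=\frac{\cos^2\frac\theta2\,\sin^2\frac{\theta_k}2}{\lambda\sin^2\frac{\theta_k+\theta}2\,\sin^2\frac{\theta_k-\theta}2}
\le\frac1{\lambda\sin^2\frac{\theta_k-\theta}2}.$$
By symmetry, $|\phi_k(t)|\le\min\{1,\pi/(N|\theta_k-\theta|)\}$ for all $k$. Now sum over $k$, using the spacing in (a). ∎

**Lemma 2:** For $p\in\mathcal P_N$ and $t\in[-1,1]$,
$$\Big|\int_{-1}^t(p-\hat p)\Big|\le\frac CN\|p\|_\infty .$$

*Proof:* Let $M$ be the largest odd integer not exceeding $(N+2)/4$, and let $T_M$ be the Chebyshev polynomial. Normalize the Jackson-type kernel $K(s)=\gamma\,(T_M(s/2)/s)^4$ so that $\int_{-2}^2K=1$.

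Since $|T_M(s/2)|=|\sin(M\arcsin(s/2))|$, the quotient $|T_M(s/2)/s|$ is at most $\min\{M,1/|s|\}$. It is at least $M/\pi$ for $|s|\le1/M$. Hence $\gamma\le CM^{-3}$ and $\int_{-2}^2|s|K\le C/N$.

Put $q(s)=\int_{s-t}^2K$, and let $\chi$ be the indicator function of $[-1,t]$. Then $q\in\mathcal P_{N-1}$, it is monotone with values in $[0,1]$, and $\|q-\chi\|_{L^1}\le C/N$. Monotonicity and Lemma 1(a) give $\|q-\hat q\|_{L^1}\le\max_kw_k\le C/N$.

Exactness of the quadrature gives $\int pq=\int\hat p\hat q$. Therefore
$$\int(p-\hat p)\chi=\int p\,(\chi-q)+\int\hat p\,(\hat q-\chi),$$
and the estimate follows. ∎

The next lemma deals with the overdetermination of the collocation equations.

**Lemma 3:** Suppose $|v_k|\le R$ for $0\le k\le N$, and $v_{2i}=v_{2i+1}$ whenever $2i+1\le N$. Then there is $p\in\mathcal P_{N-r}$ with
$$\max_k|p(t_k)-v_k|\le CR/N,\qquad\|p\|_\infty\le CR,$$
where $C$ depends only on $r$.

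*Proof:* On $\mathcal P_{r-1}$ define
$$\Lambda(\rho)=\sum_ka_k\rho(t_k)v_k,\qquad Q(\rho,\tilde\rho)=\sum_k|a_k|\rho(t_k)\tilde\rho(t_k).$$
By Lemma 1(b), the sequence $|a_k|$ has total variation at most $2A$. Grouping the alternating sum in pairs gives
$$|\Lambda(\rho)|\le RA\big(3\|\rho\|_\infty+\|\rho'\|_{L^1}\big)\le CRA\|\rho\|_\infty .$$
On the other hand, $|a_k|\ge A(1-t_k^2)/2\ge cNAw_k(1-t_k^2)$. Exactness of the quadrature then gives
$$Q(\rho,\rho)\ge cNA\int_{-1}^1(1-t^2)\rho^2\,dt\ge cNA\|\rho\|_\infty^2 .$$
Hence there is $\rho_0\in\mathcal P_{r-1}$ with $Q(\rho_0,\cdot)=\Lambda$ and $\|\rho_0\|_\infty\le CR/N$.

Let $p\in\mathcal P_N$ interpolate the values $v_k-\operatorname{sgn}(a_k)\rho_0(t_k)$. Then $\sum_ka_kt_k^jp(t_k)=0$ for $0\le j<r$. Applying (4) successively to $p,tp,\dots,t^{r-1}p$ shows that $p\in\mathcal P_{N-r}$. Finally, Lemma 1(c) gives $\|p\|_\infty\le4R+CR(\log N)/N$. ∎

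**Lemma 4** (Bárány and Grinberg [1]): Let $Y_0,\dots,Y_l\subset\mathbb R^n$ lie in the ball of radius $b$ about the origin, and suppose $0\in\operatorname{conv}Y_i$ for every $i$. Then there are $y_i\in Y_i$ with $|y_0+\dots+y_j|\le2nb$ for every $j$.

*Proof:* At stage $j$ we keep points $y_i\in\operatorname{conv}Y_i$, $i\le j$, with sum zero. All but at most $n$ of them lie in their sets $Y_i$ and are fixed from then on.

To reach the next stage, adjoin $y_{j+1}=0$. By the Shapley-Folkman lemma, the sum of the unfixed points can be rewritten with all but at most $n$ summands in their own sets. After the last stage, choose the unfixed points arbitrarily in their sets. The final $j$-th partial sum differs from the sum at stage $j$ in at most $n$ terms, each by at most $2b$. ∎

**Theorem 1:** Let $(x,\mu)$ be a feasible generalized pair. There is a constant $C$ such that, for all large $N$, some nodal values $(\bar x_k,\bar u_k)$ satisfy $\dot x_i^N=x_{i+1}^N$ for $i<r$, together with
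$$x^N(\pm1)=x(\pm1),\qquad\|x^N-x\|_\infty\le\frac CN,\qquad|\bar J^N-J(x,\mu)|\le\frac CN,$$
$$|\dot x_r^N(t_k)-f(t_k,\bar x_k,\bar u_k)|\le\frac CN,\qquad h(t_k,\bar x_k,\bar u_k)\le\frac CN.$$
In normal form, the defect in the dynamics can be made zero. In particular, Problem B$^N$ is feasible whenever $N$ is large and $\delta_N\ge C/N$.

*Proof:* Let the compact set $U$ carry all the $\mu_t$. The set
$$G=\{(s,u)\in[-1,1]\times U:\ h(s,x(s),u)\le0\}$$
has full measure for $d\mu_s\,ds$. Define $\Psi(s,u)=(f,F)(s,x(s),u)\in\mathbb R^{d+1}$. Let $\Delta_i=I_{2i}\cup I_{2i+1}$, where $I_{N+1}=\emptyset$, and put
$$Y_i=\Big\{|\Delta_i|\,\Psi(s,u)-\int_{\Delta_i}\!\int\Psi(s',u')\,d\mu_{s'}(u')\,ds'\ :\ (s,u)\in G,\ s\in\Delta_i\Big\}.$$

In finite dimensions, the mean of a probability measure lies in the convex hull of any set that carries it. Hence $0\in\operatorname{conv}Y_i$. The elements of $Y_i$ are $O(1/N)$. Lemma 4 therefore gives points $(s_i,u_i)\in G$, with $s_i\in\Delta_i$, such that for all $j$
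$$\Big|\sum_{i\le j}\Big(|\Delta_i|\Psi(s_i,u_i)-\int_{\Delta_i}\!\int\Psi\,d\mu_s\,ds\Big)\Big|\le\frac CN.\tag{8}$$

For $k\in\{2i,2i+1\}$, set $\bar u_k=u_i$ and $v_k=f(s_i,x(s_i),u_i)$. Apply Lemma 3 to each component of $v_k$. This gives a uniformly bounded polynomial $p$ of degree at most $N-r$ with $p(t_k)=v_k+O(1/N)$. By Lemma 2, (8) and $|\Delta_i|\le C/N$,
$$\sup_t\Big|\int_{-1}^t(p-\dot x_r)\Big|\le\frac CN.$$

Let $y^{(r)}=p$, with $y^{(j-1)}(-1)=x_j(-1)$ for $1\le j\le r$. Then $y$ has degree at most $N$, and repeated integration gives $\|y^{(j-1)}-x_j\|_\infty\le C/N$.

Let $H$ be the Hermite polynomial of degree at most $2r-1$ for which $(y+H)^{(j-1)}(\pm1)=x_j(\pm1)$, $1\le j\le r$. Its coefficients are $O(1/N)$. Define $x_j^N=(y+H)^{(j-1)}$ and $\bar x_k=x^N(t_k)$. The assertions about the state now hold.

For $k\in\{2i,2i+1\}$ we have
$$|t_k-s_i|+|\bar x_k-x(s_i)|+|\dot x_r^N(t_k)-v_k|\le C/N.$$
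Local Lipschitz continuity and $(s_i,u_i)\in G$ give the bounds on the defect and on $h$. Together with the last component of (8), they also give the bound on the cost.

In normal form, replace $\bar u_k$ by $g(t_k,\bar x_k)^{-1}\big(\dot x_r^N(t_k)-f_0(t_k,\bar x_k)\big)$. This removes the defect. Since $g^{-1}$ is bounded on compact sets, it changes $\bar u_k$ by $O(1/N)$, so the other estimates persist. ∎

*Remark 1:* Theorem 1 of [8] obtains feasibility with the tolerance $(N-r)^{-1/4}$, for piecewise $C^1$ controls and a convex constraint set. Here neither hypothesis is used, $C/N$ suffices, and the endpoint conditions need no tolerance.

## IV. CONVERGENCE RESULTS

We now pass from discrete feasible points to trajectories of (2). Put
$$\varepsilon_N=\delta_N+\frac{\log N}N .$$

**Lemma 5:** Under Assumption 1 there is $R$ such that, for all large $N$ with $\delta_N\le1$, every feasible point of Problem B$^N$ satisfies $|\bar x_k|,|\bar u_k|\le R$.

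*Proof:* Only the states in case (b) need an argument. Let $X=\|x^N\|_\infty$. By (5), $|\dot x^N(t_k)|\le C(1+|\bar x_k|)$. Lemma 1(c) then gives $\|\dot x^N\|_\infty\le C(1+X)\log N$. Consequently
$$|\bar x_k-x^N(s)|\le C(1+X)\frac{\log N}N\qquad(s\in I_k).$$
Lemma 2, applied to $\dot x^N$, yields
$$|x^N(t)|\le C+C\int_{-1}^t|x^N|\,ds+C(1+X)\frac{\log N}N .$$
By Gronwall's inequality, $X\le C+C(1+X)(\log N)/N$. This bounds $X$ for large $N$. ∎

**Theorem 2:** For each $R$ there is $C$ with the following property. Suppose $N\ge C$ and $\varepsilon_N\le1/C$, and take any feasible point of Problem B$^N$ with $|\bar x_k|,|\bar u_k|\le R$. Then the solution $z^N$ of (2) with control $\hat u^N$ and $z^N(-1)=\bar x_0$ exists on $[-1,1]$. The pair $(z^N,\hat u^N)$ is $C\varepsilon_N$-feasible, and
$$\|z^N-x^N\|_\infty+|J(z^N,\hat u^N)-\bar J^N|\le C\varepsilon_N .$$

*Proof:* By (5), $\dot x^N(t_k)=\mathbf f(t_k,\bar x_k,\bar u_k)+O(\delta_N)$. Lemma 1 gives $\|\dot x^N\|_\infty\le C\log N$, and hence
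$$|s-t_k|+|x^N(s)-\bar x_k|\le C\varepsilon_N\qquad(s\in I_k).$$
It follows from Lemma 2 that, uniformly in $t$,
$$x^N(t)=\bar x_0+\int_{-1}^t\mathbf f(s,x^N(s),\hat u^N(s))\,ds+O(\varepsilon_N).$$

Gronwall's inequality gives $|z^N-x^N|\le C\varepsilon_N$ for as long as $|z^N-x^N|\le1$. For small $\varepsilon_N$, the solution and the estimate therefore extend to all of $[-1,1]$.

Thus $(s,z^N(s),\hat u^N(s))$ is within $C\varepsilon_N$ of $(t_k,\bar x_k,\bar u_k)$ for $s\in I_k$. The remaining claims follow from (6), local Lipschitz continuity and $|I_k|=w_k$. ∎

We can now prove the main result.

**Theorem 3:** Suppose Problem B has a feasible generalized pair and satisfies Assumption 1. Let
$$\delta_N\to0,\qquad N\delta_N\to\infty.\tag{9}$$
Then Problem B$^N$ has an optimal solution for all large $N$. Every sequence of optimal solutions has the following properties.

(i) $V_N\to V$, and $V$ is attained.

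(ii) Every subsequence has a further subsequence that converges to a feasible generalized pair $(x^*,\mu^*)$ of cost $V$. More precisely, $x^N\to x^*$ uniformly, and for every continuous $\Phi$,
$$\int_{-1}^1\Phi(t,\hat u^N(t))\,dt\to\int_{-1}^1\!\int\Phi(t,u)\,d\mu_t^*(u)\,dt .$$

(iii) If $\mu^*$ is an ordinary control $u^*$, then $\hat u^N\to u^*$ and $\dot x^N\to\dot x^*$ in $L^2$ along that subsequence.

(iv) For large $N$,
$$V(C\varepsilon_N)-C\varepsilon_N\le V_N\le V+C/N.$$

Without Assumption 1, (i)–(iv) still hold for any sequence of optimal solutions whose nodal values are uniformly bounded.

*Proof:* By Theorem 1 and Lemma 5, the feasible set of Problem B$^N$ is nonempty and compact for large $N$, with a bound independent of $N$. So optimal solutions exist. From here on we use only their boundedness.

Since $N\delta_N\to\infty$, Theorem 1 gives $\limsup V_N\le J(x,\mu)$ for every feasible generalized pair. Hence
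$$\limsup_{N\to\infty}V_N\le V.\tag{10}$$

The trajectories $z^N$ of Theorem 2 are uniformly bounded and uniformly Lipschitz. The images of Lebesgue measure under $t\mapsto(t,\hat u^N(t))$ are carried by one compact set. From any subsequence we can therefore extract one along which $z^N\to x^*$ uniformly and these measures converge weakly. By Theorem 2, $x^N\to x^*$ uniformly as well.

The limit measure has Lebesgue measure as its first marginal, so it has the form $d\mu_s^*\,ds$ and gives no mass to $\{s=t\}$. Consequently, for continuous $\Phi$ and every $t$,
$$\int_{-1}^t\Phi(s,z^N,\hat u^N)\,ds\to\int_{-1}^t\!\int\Phi(s,x^*(s),u)\,d\mu_s^*(u)\,ds .$$
Taking $\Phi=\mathbf f$ shows that $(x^*,\mu^*)$ is a generalized pair. Taking $\Phi=\max(h,0)$ and using Theorem 2 shows that it satisfies the mixed constraint. The endpoint condition follows by continuity.

Taking $\Phi=F$ gives $V_N\to J(x^*,\mu^*)\ge V$ along the subsequence. By (10), equality holds. Since the initial subsequence was arbitrary, (i) and (ii) follow.

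For (iii), apply (ii) to $\Phi=|u-\psi(t)|^2$ with $\psi$ continuous. The triangle inequality gives
$$\limsup\|\hat u^N-u^*\|_{L^2}\le2\|u^*-\psi\|_{L^2},$$
and the right side can be made arbitrarily small.

Next, let $p^N$ be a scalar component of $\dot x^N$, and let $p^*$ be the same component of $\dot x^*$. By (5) and the convergence just proved, $\hat p^N\to p^*$ in $L^2$. Since $p^N\in\mathcal P_{N-1}$, exactness of the quadrature gives
$$\|p^N\|_{L^2}=\|\hat p^N\|_{L^2}\to\|p^*\|_{L^2}.$$
Also $p^N\to p^*$ weakly, because $x^N\to x^*$ uniformly. Weak convergence together with convergence of the norms gives strong convergence.

In (iv), the upper bound is Theorem 1 applied to $(x^*,\mu^*)$. The lower bound is Theorem 2. ∎

**Corollary 1:** In Theorem 3, suppose also that $f$ is affine in $u$, that $F$ is convex in $u$, and that each set $U(t,x)=\{u:h(t,x,u)\le0\}$ is convex. Then $V$ is the optimal cost of Problem B. Along the subsequence in (ii), $\hat u^N$ converges weakly in $L^2$ to a control $u^*$, and $(x^*,u^*)$ solves Problem B.

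The convergence is strong if, for a.e. $t$, either $F(t,x^*(t),\cdot)$ is strictly convex or $u^*(t)$ is an extreme point of $U(t,x^*(t))$. The second case covers bang-bang controls, with no restriction on the number of switches.

*Proof:* Let $u^*(t)$ be the mean of $\mu_t^*$. Weak convergence follows from (ii). The pair $(x^*,u^*)$ is feasible, and its cost is at most $V$ by Jensen's inequality. It is therefore optimal, and Jensen's inequality is an equality for a.e. $t$. Either additional condition then forces $\mu_t^*$ to be a point mass (compare [14]), so (iii) applies. ∎

*Remark 2:* Under the hypotheses of [8, Theorem 3], the nodal values are bounded and $\hat u^N$ converges in measure, so $\mu^*$ is ordinary. The optimality of the limit and the convergence of the costs proved there are thus special cases of the last assertion of Theorem 3. In normal form, (iii) also gives $L^2$ convergence of the control $g^{-1}(\dot x_r^N-f_0)$ used in [8].

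*Remark 3:* Generalized controls cannot be omitted from Theorem 3. Take $\dot x=u$, $h=\max(|x|,|u|-1)$, $F=-u^2$ and $E=e=0$. The constraint set is convex, and the only ordinary feasible pair is $x=u=0$, with cost $0$. Equal masses at $u=\pm1$ give $V=-2$, so $V_N\to-2$.

*Remark 4:* If $V(\sigma)\ge V-C\sigma$ for small $\sigma\ge0$, then (iv) with $\delta_N=(\log N)/N$ gives $|V_N-V|\le C(\log N)/N$. This needs no regularity of the optimal control. We do not claim that the logarithm is optimal.

It remains to show that (9) cannot be weakened. We use the following choice of switching time.

**Lemma 6:** For every infinite set $\mathcal N$ of positive integers, there is $\tau\in[-\frac12,\frac12]$ such that infinitely many $N\in\mathcal N$ satisfy
$$\min_k|t_k-\tau|\ge\frac1{6N},\qquad\Big|\sum_{t_k>\tau}a_k\Big|\ge\frac{A_N}3.\tag{11}$$

*Proof:* By Lemma 1(a), the interval $[-\frac12,\frac12]$ contains at least $cN$ consecutive gaps between nodes, each of length at least $1/(2N)$. As a function of $\tau$, the sum in (11) is constant on each gap. Between adjacent gaps it jumps by $|a_k|\ge A_N/\sqrt2$.

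So (11) holds on the middle third of at least one of any two adjacent gaps. For each large $N$, it therefore holds on a set of measure at least some fixed $c>0$. The points that belong to infinitely many of these sets, $N\in\mathcal N$, also form a set of measure at least $c$. ∎

**Theorem 4:** Let $\delta_N\ge0$.

(a) If $\liminf N\delta_N<\infty$, there is a feasible autonomous problem satisfying Assumption 1 for which Problem B$^N$ is infeasible for infinitely many $N$. Its dynamics are the double integrator, its sets $U(t,x)$ are convex, and its only feasible control is a step function with one jump.

(b) If $\delta_N\not\to0$, there is a feasible problem satisfying Assumption 1 with $V_N\not\to V$.

Hence (9) is necessary and sufficient for $V_N\to V$ to hold for all feasible problems satisfying Assumption 1.

*Proof:* For (b), take $\dot x=u$, $e=x(-1)$, $h=|u|-1$, $F=u$ and $E=0$. Then $V=-2$ and $V_N=-2(1+\delta_N)$.

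For (a), choose $b>0$ so that $\mathcal N=\{N:N\delta_N\le b\}$ is infinite, and take $\tau$ from Lemma 6. Let $\beta,\kappa>0$ be constants to be fixed below. Set $K=b/\kappa$ and
$$\Gamma=\big((-\infty,\tau]\times\{0\}\big)\cup\big(\{\tau\}\times[0,\beta]\big)\cup\big([\tau,\infty)\times\{\beta\}\big).$$
Consider the problem with zero cost and
$$\dot x_1=x_2,\quad\dot x_2=u,\quad h=\operatorname{dist}\big((x_1,u),K\Gamma\big),\quad e=x(-1)-K(-1,1).$$
Assumption 1(b) holds, and the sets $U(t,x)$ are convex. Every feasible $x_1$ is strictly increasing. So the only feasible control is $0$ before time $\tau$ and $K\beta$ afterward.

Suppose Problem B$^N$ is feasible for a large $N\in\mathcal N$ satisfying (11). Put $y=x_1^N/K$, $p=\ddot y$, $p_k=p(t_k)$ and $\eta=\kappa/N$. The constraints give $-2\eta\le p_k\le\beta+2\eta$, and
$$y(t_k)<\tau-\eta\ \Rightarrow\ |p_k|\le2\eta,\qquad y(t_k)>\tau+\eta\ \Rightarrow\ |p_k-\beta|\le2\eta.\tag{12}$$

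Taylor's formula gives
$$\Big|y(t)-t-\int_{-1}^1(t-s)_+\,p(s)\,ds\Big|\le3\eta .$$
By Jackson's theorem, $s\mapsto(t-s)_+$ is uniformly within $C/N$ of some $q\in\mathcal P_N$. The quadrature is exact for both $qp$ and $p^2$. In particular, $\|p\|_{L^1}\le2(\beta+2\eta)$. Hence, with an absolute constant $C_0$,
$$\Big|y(t_j)-t_j-\sum_{k<j}w_k(t_j-t_k)p_k\Big|\le C_0\frac{\kappa+\beta}N.\tag{13}$$

Fix $\beta$ and $\kappa$ so that $\kappa<\beta/12$ and $(C_0+9)(\kappa+\beta)<1/6$. Note that $\sum_{k<j}w_k(t_j-t_k)\le4$.

If $t_j>\tau$, then (11), (13) and $p_k\ge-2\eta$ give $y(t_j)>\tau+\eta$. By (12), $|p_j-\beta|\le2\eta$.

If $t_j<\tau$ and $|p_k|\le2\eta$ for all $k<j$, then (11) and (13) give $y(t_j)<\tau-\eta$. By (12) and induction on $j$, we have $|p_j|\le2\eta$ at every node to the left of $\tau$.

Since $p\in\mathcal P_{N-2}$, (4) gives $\sum_ka_kp_k=0$. Therefore
$$\frac{\beta A_N}3\le\beta\Big|\sum_{t_k>\tau}a_k\Big|\le2\eta(N+1)A_N\le4\kappa A_N .$$
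This contradicts $\kappa<\beta/12$. ∎

*Remark 5:* The constraint set in (a) is convex in $u$, but not jointly in $(x,u)$. Theorem 4 concerns the class studied here and does not exclude smaller tolerances on subclasses.

We close with an example in which the $L^2$ convergence of Theorem 3 cannot be strengthened to uniform convergence away from the jumps. Take $\tau$ from Lemma 6, with $\mathcal N$ the set of all positive integers, and consider
$$\min\int_{-1}^1(1+\tau-2t)\,x\,dt,\qquad\dot x=u,\quad x(-1)=0,\quad|u|-1\le0 .$$
Integration by parts gives $J=\int\psi u\,dt$, where $\psi(t)=(1-t)(\tau-t)$. The unique optimal control is $u^*=\operatorname{sgn}(t-\tau)$. Take $\delta_N'=0$ and any $\delta_N$ satisfying (9). By Corollary 1, $\hat u^N\to u^*$ in $L^2$.

Nevertheless, *for every large $N$ satisfying (11), every discrete optimal control has $\bar u_{N-1}\le0$ or $\bar u_N\le0$*, although $u^*=1$ at both nodes.

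To prove this, use exactness of the quadrature and (4). They show that the discrete control solves the linear program
$$\min\sum_kw_k\psi(t_k)\bar u_k,\qquad|\bar u_k|\le1+\delta_N,\qquad\sum_ka_k\bar u_k=0 .$$
Since $a_k=\lambda w_kL_N(t_k)/2$, duality gives a number $\alpha$ such that
$$\bar u_k=-(1+\delta_N)\operatorname{sgn}\big(\psi(t_k)+\alpha L_N(t_k)\big)$$
whenever the argument of the sign is nonzero.

Suppose $\bar u_{N-1}>0$ and $\bar u_N>0$. The node $t_N=1$ gives $\alpha\le0$. Since $L_N(t_{N-1})<0$, the preceding node gives
$$|\alpha L_N(t_{N-1})|\le|\psi(t_{N-1})|\le CN^{-2}.$$
For $1\le k\le N-2$, Lemma 1(b) then implies
$$|\alpha L_N(t_k)|\le|\psi(t_{N-1})|<|\psi(t_k)| .$$
The last inequality holds because $|\psi|$ is strictly decreasing on $[\frac34,1]$ and, by (11), is at least $1/(24N)$ at the other nodes.

By Lemma 1(a), $a_{N-1}^2\le\lambda(1-t_{N-2})/2\le C$. So $|\alpha|\le CN^{-2}<|\psi(-1)|$, which covers $k=0$.

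It follows that $\bar u_k=(1+\delta_N)\operatorname{sgn}(t_k-\tau)$ for all $k\le N-2$. From $\sum_k a_k\bar u_k=0$ and $\sum_k a_k=0$ we obtain
$$2\Big|\sum_{t_k>\tau}a_k\Big|\le|a_{N-1}|+|a_N|\le C .$$
This contradicts (11), because $A_N\ge\sqrt N$.

The convergence hypothesis on the discrete solutions in [8] therefore fails for this linear problem with a time-dependent cost and a single switch, while Theorem 3 applies to it.
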